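# Exact Learning Curves of Coefficient Regularized Algorithms with General Symmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compute the expected error, and not only its order, of least squares regression with $l_2$ coefficient regularization in a sample dependent hypothesis space. The outputs are bounded. The kernel is bounded and symmetric, but need not be continuous, positive definite or of trace class. The answer is a deterministic formula in which the regularization parameter $\lambda$ is replaced by a complex-valued function of the input. The remainder is bounded non-asymptotically, relative to the sum of a $K$-functional and a variance term. For sample size $m$, the relative remainder tends to zero for every such kernel and every marginal distribution when $m^{-1+c}\le\lambda\le1$. At the critical scale $\lambda\asymp1/m$ it tends to zero under an expansion condition that excludes isolated clusters of mass about $1/m$, and an example shows that some condition is needed. The result covers bounded Lipschitz inner product kernels, such as the sigmoid kernel, at all polynomial sample sizes, for high dimensional data with a Poincaré inequality and a bounded second moment matrix.

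**Keywords:** Coefficient regularization, indefinite kernels, sample dependent hypothesis spaces, learning curves, deterministic equivalents

## 1 Introduction

This paper determines the error of the coefficient regularized least squares algorithm when one sample supplies both the data and the centres.

Let $X$ be a standard Borel space and $\rho$ a probability measure on $X\times[-1,1]$. Denote its marginal by $\rho_X$, its regression function by $f_\rho$ and the conditional variance of $y$ by $\sigma^2(x)\le\sigma_0^2$. Put $\mathscr E_\rho(f)=\int(y-f(x))^2d\rho$. Throughout, $K$ is a real, measurable, symmetric kernel with $|K|\le1$, and $K_x=K(\cdot,x)$. Given an independent sample $z=\{(x_j,y_j)\}_{j=1}^m$ from $\rho$, the algorithm returns $f_z=f_{\alpha_z}$, where

$$f_\alpha=\sum_{j=1}^m\alpha_jK_{x_j},\qquad \alpha_z=\arg\min_{\alpha\in\mathbb R^m}\Big(\frac1m\sum_{j=1}^m(y_j-f_\alpha(x_j))^2+\lambda m|\alpha|^2\Big).\tag{1}$$

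Here $|\cdot|$ is the Euclidean norm. Let $L_K$ be the integral operator of $K$ on $L_2(\rho_X)$, with real orthonormal eigenbasis $\phi_k$ and eigenvalues $\mu_k$. The customary scale for the squared error of (1) is a $K$-functional plus a variance term:

$$\mathscr B=\inf_\varphi\big(\|L_K\varphi-f_\rho\|_{2,\rho_X}^2+\lambda\|\varphi\|_{2,\rho_X}^2\big)+\frac{\sigma_0^2}m\sum_k\frac{\mu_k^2}{\mu_k^2+\lambda}.\tag{2}$$

Sample dependent hypothesis spaces were studied in [2], and bounds for (1) with indefinite kernels were given in [3]. Sheng, Ye and Yu [1] asked what (1) achieves when no capacity or regularity condition is put on the kernel. For $f_\rho$ in the range of $L_K$, they state the rate $m^{-1/6}$ for $\|f_z-f_\rho\|_{2,\rho_X}$. Faster rates, including minimax ones, are known under additional conditions on the kernel [4,5]. These results bound the order of the error but do not give its value.

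For kernel ridge regression, formulas for the value were predicted in [6,7,8]. They have been proved under hypercontractivity with a spectral gap [9], under concentration of quadratic forms in the features [10,11], and in particular high dimensional models [12,13]. There the kernel is positive semi-definite and of trace class. Results for random features [14] need centres that are independent of the data. For indefinite inner product kernels, the spectrum of the kernel matrix is known for Gaussian or spherical data and for independent coordinates [15,16,17]. We know of no formula for the error of (1).

We now describe one. Let $\kappa:X\to\mathbb C$ be bounded and measurable with $\operatorname{Im}\kappa\ge\sqrt\lambda$, and regard it as a multiplication operator. Consider the equation

$$\kappa(x)=i\sqrt\lambda+\frac1m\Big(K(x,x)-\int K(x,t)R(x,t)\,d\rho_X(t)\Big),\qquad R(x,\cdot)=(L_K+\kappa)^{-1}K_x.\tag{3}$$

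Put $F_0=L_K(L_K+\kappa)^{-1}f_\rho$ and $e_0=f_\rho-F_0$. Let $v_1,v_2\in L_1(\rho_X)$ solve the linear equations

$$\begin{aligned}v_1(x)&=\frac1m\int|R(x,t)|^2\,(\sigma^2+|e_0|^2+v_1)(t)\,d\rho_X(t),\\ v_2(x)&=\frac1m\int R(x,t)^2\,(\sigma^2+e_0^2+v_2)(t)\,d\rho_X(t).\end{aligned}\tag{4}$$

Lemma 2.2 shows that (3) and (4) always have unique solutions. The formula for the error is

$$\mathscr R=\|f_\rho-\operatorname{Re}F_0\|_{2,\rho_X}^2+\frac12\int(v_1+\operatorname{Re}v_2)\,d\rho_X.\tag{5}$$

To state its accuracy, fix a level $s>0$. For $\mu_k\ne0$ define $\phi_k=\mu_k^{-1}L_K\phi_k$ at every point, and put

$$K^s(x,t)=K(x,t)-\sum_{|\mu_k|>s}\mu_k\phi_k(x)\phi_k(t),\qquad p_s(x)=\sum_{|\mu_k|>s}\phi_k(x)^2+\frac{\|K^s_x\|_{2,\rho_X}^2}{s^2}.$$

Let $N(s)=\max\{\sup p_s,\ \sup|K^s|/s\}$. Let $\theta(s)$ be the least $\theta\ge1/m$ such that, for all real $\varphi\in L_2(\rho_X)$ and all $x\in X$,

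$$\|L_K\varphi\|_{4,\rho_X}^4\le\theta m\big(\|L_K\varphi\|_{2,\rho_X}^2+s^2\|\varphi\|_{2,\rho_X}^2\big)^2,\tag{6}$$

$$\|K^s_x\|_{4,\rho_X}^4\le\theta m^2s^4p_s(x).\tag{7}$$

We have $|L_K\varphi(x)|^2\le p_s(x)(\|L_K\varphi\|_{2,\rho_X}^2+s^2\|\varphi\|_{2,\rho_X}^2)$ and $|K^s|\le sN(s)$. This gives the trivial bound

$$\theta(s)\le\max\{1,N(s)\}/m\qquad\text{if }N(s)\le m.\tag{8}$$

Our main result is as follows.

**Theorem 1.1.** There are an absolute constant $C$ and, for each $D\ge1$, a number $m_0(D)$ with the following property. Let $m\ge m_0(D)$ and $m^{-D}\le\lambda\le1$. Suppose that some $s\ge\sqrt\lambda$ satisfies

$$N(s)\le\frac m{\log^2m},\qquad\varepsilon:=\Big(\frac{s\log m}{\sqrt\lambda}\Big)^C\sqrt{\theta(s)}\le1.$$

Then

$$\Big|\mathbb E\|f_z-f_\rho\|_{2,\rho_X}^2-\mathscr R\Big|\le\varepsilon(\mathscr B+m^{-D}),\qquad\operatorname{Var}\|f_z-f_\rho\|_{2,\rho_X}^2\le\varepsilon.\tag{9}$$

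The hypotheses can be checked without knowing any eigenfunction. Put $d_K(x,x')=\|K_x-K_{x'}\|_{2,\rho_X}$, and let $E^\delta$ be the open $\delta$-neighbourhood of a set $E$ for $d_K$. For $0<\delta\le1$, consider the condition

$$\rho_X(E)\ge\frac\delta m\quad\Longrightarrow\quad\rho_X(E^\delta)\ge\frac1{\delta m}\qquad\text{for all measurable }E.\tag{10}$$

It always holds with $\delta=1$. For small $\delta$ it says that no cluster of mass about $1/m$ is isolated.

**Theorem 1.2.** Let $m\ge m_0(D)$ and $m^{-D}\le\lambda\le1$, and assume (10). With an absolute constant $C$, put

$$\varepsilon=\Big[\Big(1+\frac1{m\lambda}\Big)\log m\Big]^C\min\big\{(m\lambda)^{-1/2},\ \delta^{1/4}\big\}.$$

If $\varepsilon\le1$, then (9) holds.

Thus for $\lambda\ge m^{-1+c}$, $c>0$, we have $\varepsilon\to0$ uniformly over all kernels and distributions of our setting. At $\lambda\asymp1/m$ it suffices that $\delta$ is at most a large negative power of $\log m$. Theorem 3.3 shows that the formula can fail at this scale when no condition is imposed.

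Theorem 1.1 also reaches far below $1/m$. Suppose that $K=\sum\mu_k\phi_k\otimes\phi_k$ pointwise, with uniformly bounded $\phi_k$ and $|\mu_k|=O(k^{-\beta})$, $\beta>1$. Then $N(s)=O(s^{-1/\beta})$, so $s=\sqrt\lambda$ gives $\varepsilon\to0$ for $\lambda\ge m^{-2\beta+c}$.

The proof starts from the fact that (1) is the real part of ridge regression with an imaginary ridge. The matrix identity behind this is well known; see [18] for a recent use in linear models. Equation (3) is a complex analogue of the variational equation of [7], and we solve it by a contraction argument in the spirit of [19]. The splitting of the kernel follows [9]. The main new point is that concentration of general quadratic forms is not needed. The $L_4$ bounds (6) and (7) are enough, and at the critical scale they have to improve on (8) only by a power of $\log m$.

## 2 Proof of main results

Put $\nu=m\rho_X$ and $A=K/(m\sqrt\lambda)$. We write $\|\cdot\|_p$ for the norm of $L_p(\nu)$ and $\|\cdot\|_\infty$ for the supremum norm. The integral operator of $A$ on $L_2(\nu)$ is $\mathsf A=L_K/\sqrt\lambda$.

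Keeping this normalization, take a sample of size $n\in\{m-2,m-1,m\}$. Unless we say otherwise, $n=m$. Put

$$H=(A(x_j,x_l))_{j,l},\qquad G=(H+i)^{-1},\qquad\mathbf A_x=(A(x_j,x))_j,\qquad w(x)=G\mathbf A_x,$$

$$F(x)=\sum_jy_jw_j(x),\qquad e=f_\rho-F,\qquad S(t,x)=A(t,x)-\mathbf A_t^\top G\mathbf A_x,\qquad\hat a(x)=i+S(x,x).$$

We write $S_x=S(\cdot,x)$, and likewise for other kernels. A superscript $(j)$ means that the $j$th observation is removed. Put $r_j=y_j-F^{(j)}(x_j)$.

**Lemma 2.1.** For $n=m$ we have $f_z=\operatorname{Re}F$. For every $n$ we have $\operatorname{Im}\hat a\ge1$ and

$$w_j(x)=\frac{S^{(j)}(x,x_j)}{\hat a^{(j)}(x_j)},\quad(Gy)_j=\frac{r_j}{\hat a^{(j)}(x_j)},\quad S_x=S_x^{(j)}-w_j(x)S^{(j)}_{x_j},\quad F=F^{(j)}+r_jw_j.\tag{11}$$

*Proof.* The normal equations give $m\sqrt\lambda\,\alpha_z=H(H^2+1)^{-1}y=\operatorname{Re}Gy$. Since $\operatorname{Im}G=-G^*G$, we have $\operatorname{Im}\hat a(x)=1+|w(x)|^2$. The Schur complement of $H+i$ at the $j$th diagonal entry is $\hat a^{(j)}(x_j)$, and block inversion gives (11). □

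We turn to the population counterparts. Let $\mathscr D$ be the set of bounded measurable $b:X\to\mathbb C$ with $\operatorname{Im}b\ge1$. For $b\in\mathscr D$ the operator $\mathsf G_b=(\mathsf A+b)^{-1}$ has norm at most one. Put

$$S_b(x,t)=A(x,t)-\int A_t\,\mathsf G_bA_x\,d\nu,\qquad W_b(x,t)=\frac{S_b(x,t)}{b(t)},\qquad\Phi(b)(x)=i+S_b(x,x).$$

The kernel $S_b$ is symmetric, and $W_b(x,\cdot)=\mathsf G_bA_x$. The integral operator of $W_b$ is $\mathsf W_b=\mathsf A\mathsf G_b=I-b\mathsf G_b$. From the definitions, and because $A_x=(\mathsf A+b)W_b(x,\cdot)$ is real,

$$A(x,t)=W_b(x,t)b(t)+\mathsf W_bA_t(x),\tag{12}$$

$$\operatorname{Im}\Phi(b)(x)=1+\int|W_b(x,t)|^2\operatorname{Im}b(t)\,d\nu(t).\tag{13}$$

The resolvent identity gives

$$\|\mathsf G_bg\|_2\le2\|b\|_\infty\|\mathsf G_ig\|_2\tag{14}$$

and $\Phi(b)(x)-\Phi(b')(x)=\int W_b(x,t)W_{b'}(x,t)(b-b')(t)\,d\nu(t)$. Put $\varrho(b,b')=\sup|b-b'|/\sqrt{\operatorname{Im}b\operatorname{Im}b'}$. By (13) and the Cauchy–Schwarz inequality, we have pointwise

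$$|\Phi(b)-\Phi(b')|\le\varrho(b,b')\sqrt{(\operatorname{Im}\Phi(b)-1)(\operatorname{Im}\Phi(b')-1)}.\tag{15}$$

Equation (3) says that $a=\kappa/\sqrt\lambda$ is a fixed point of $\Phi$. In that case $W:=W_a=R/m$, and $F_0=\mathsf Wf_\rho$ with $\mathsf W=\mathsf W_a$. Let $\mathsf T_1,\mathsf T_2$ be the integral operators with respect to $\nu$ whose kernels are $|W|^2$ and $W^2$. They are the operators that occur in (4).

**Lemma 2.2.** (i) The map $\Phi$ has a unique fixed point $a\in\mathscr D$, and its iterates converge uniformly to $a$. Moreover $M:=\|a\|_\infty\le M_0:=1+(m\sqrt\lambda)^{-1}+(m\lambda)^{-1}$.

(ii) On $L_1(\rho_X)$ we have $\|\mathsf T_k\|\le M^2$ and $\|(I-\mathsf T_k)^{-1}\|\le M^3$ for $k=1,2$. Also

$$\mathscr R\le\int(|e_0|^2+v_1)\,d\rho_X\le4M^7\mathscr B.$$

*Proof.* (i) The map $\Phi$ sends $\mathscr D$ into $\{b\in\mathscr D:\|b\|_\infty\le M_0\}$. On this set $\varrho$ is comparable with the uniform distance. By (15), $\varrho(\Phi(b),\Phi(b'))\le(1-1/M_0)\varrho(b,b')$. This gives geometric convergence and uniqueness.

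(ii) Put $\omega=\operatorname{Im}a/|a|^2\in[M^{-2},1]$. The symmetry of $S_a$ and (13) give

$$\int\omega(x)|W(x,t)|^2d\nu(x)=\frac{\operatorname{Im}a(t)-1}{|a(t)|^2}\le\Big(1-\frac1M\Big)\omega(t).$$

So $\mathsf T_k$ has norm at most $1-1/M$ on $L_1(\omega\,d\nu)$, which yields both operator bounds. The Neumann series shows that $|v_2|\le v_1$, whence the first inequality for $\mathscr R$.

Next, $|e_0|^2+v_1=(I-\mathsf T_1)^{-1}(|e_0|^2+\mathsf T_1\sigma^2)$ and $e_0=a\mathsf G_af_\rho$. The two terms of (2) equal $\|\mathsf G_if_\rho\|_{2,\rho_X}^2$ and $\sigma_0^2\int\|\mathsf G_iA_x\|_2^2\,d\rho_X(x)$. Now apply (14). □

We need one known sampling inequality.

**Lemma 2.3.** Let $p\in\{2,4\}$, $1/p+1/p'=1$ and $1\le n\le m$, where $m\ge3$. Let $U_1,\dots,U_n$ be independent, identically distributed elements of a separable real $L_p$ space, with $\|U_j\|_{L_p}\le u$. Suppose that $n\mathbb E\langle U_1,\psi\rangle^2\le\varsigma^2$ for all $\psi$ in the unit ball of $L_{p'}$. For $l\ge\log m$, with probability at least $1-e^{-l}$,

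$$Z:=\sup_{\|\psi\|_{L_{p'}}\le1}\Big|\sum_j\langle U_j,\psi\rangle^2-n\mathbb E\langle U_1,\psi\rangle^2\Big|\le C(u\varsigma\sqrt l+u^2l).$$

On this event $\|\sum_jc_jU_j\|_{L_p}\le C(\varsigma+u\sqrt l)|c|$ for all $c\in\mathbb C^n$.

*Proof.* The spaces $L_2$ and $L_{4/3}$ have modulus of convexity of power type 2. Hence the main inequality of [20] applies. For fixed vectors $U_j$ and independent random signs $\epsilon_j$ it states that

$$\mathbb E_\epsilon\sup_\psi\Big|\sum_j\epsilon_j\langle U_j,\psi\rangle^2\Big|\le C\sqrt{\log m}\,\max_j\|U_j\|_{L_p}\sup_\psi\Big(\sum_j\langle U_j,\psi\rangle^2\Big)^{1/2}.$$

Symmetrization gives $\mathbb EZ\le Cu\sqrt{\log m}\,(\mathbb EZ+\varsigma^2)^{1/2}$. The summands in $Z$ are bounded by $u^2$ and have total variance at most $u^2\varsigma^2$. Talagrand's inequality [21] therefore gives $Z\le2\mathbb EZ+C(u\varsigma\sqrt l+u^2l)$ with the stated probability. The last assertion follows by duality. □

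From here until the proof of Theorem 1.1 is complete, we assume its hypotheses. Put $\theta=\theta(s)$ and $\Lambda=s/\sqrt\lambda$. We use the following conventions.

- The notation $P\lesssim P'$ means $P\le(\Lambda\log m)^{C'}P'$ with an absolute constant $C'$. The exponent in Theorem 1.1 is chosen last. Thus each of the quantities shown below to be $\lesssim\sqrt\theta$ is smaller than any prescribed absolute constant.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c\log^{3/2}m)$, with an absolute $c>0$. We apply Lemma 2.3 with $l=\log^{3/2}m$.
- All random quantities below are bounded by $m^{O(D)}$. Exceptional events therefore contribute to expectations less than any fixed negative power of $m$. We omit these negligible terms.

By Markov's inequality, a bound that holds w.o.p. passes to conditional expectations, up to a negligible term. By Fubini's theorem, a bound that holds w.o.p. for each fixed $x$ may be used under an integral in $x$, or at a point independent of the sample concerned.

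Put $\gamma(x)=p_s(x)/m\le\log^{-2}m$ and $\bar\gamma=\int\gamma\,d\rho_X$. Then $\bar\gamma=m^{-1}\sum_k\min\{1,\mu_k^2/s^2\}$, so $\sigma_0^2\bar\gamma\le2\mathscr B$. Let $V$ be the complex span of the $\phi_k$ with $|\mu_k|>s$, and put

$$\pi_x=\frac1m\sum_{|\mu_k|>s}\phi_k(x)\phi_k,\qquad J=\frac{K^s}{m\sqrt\lambda}.$$

Then $A_x=\mathsf A\pi_x+J_x$ and $\|\pi_x\|_2^2\le\gamma(x)$. For $g\in V$ we have $g(x)=\int\pi_xg\,d\nu$. Let $\mathsf J$ be the integral operator of $J$ on $L_2(\nu)$. The definitions, together with (6) and (7), give

$$\begin{gathered}|J|\lesssim1,\qquad\|J_x\|_2^2\lesssim\gamma(x),\qquad\|J_x\|_4^4\lesssim\theta\gamma(x),\\ \|\mathsf J\|_{2\to2}\lesssim1,\qquad\|\mathsf J\|_{2\to4}\lesssim\theta^{1/4},\qquad\|g\|_4\lesssim\theta^{1/4}\|g\|_2\quad(g\in V).\end{gathered}\tag{16}$$

In particular $\|\mathsf G_iA_x\|_2^2\lesssim\gamma(x)$. By (14) and the symmetry of $S_b$, every $b\in\mathscr D$ with $\|b\|_\infty\lesssim1$ satisfies

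$$\|\mathsf W_b\|_{2\to2}\lesssim1,\qquad\|W_b(x,\cdot)\|_2^2+\|W_b(\cdot,x)\|_2^2\lesssim\gamma(x).\tag{17}$$

The next lemma transfers the $L_4$ bounds to the random kernel $S$.

**Lemma 2.4.** Let $n\in\{m-2,m-1,m\}$ and $x\in X$. Then w.o.p.

$$|\hat a(x)|\lesssim1,\qquad\|S_x\|_2\lesssim1,\qquad\|S_x\|_4^4\lesssim\theta,\tag{18}$$

and, simultaneously for all $c\in\mathbb C^n$,

$$\Big\|\sum_jc_jw_j\Big\|_2\lesssim|c|,\qquad\Big\|\sum_jc_jw_j\Big\|_4\lesssim\theta^{1/4}|c|.\tag{19}$$

Up to negligible terms, $\mathbb E\|S_x\|_2^2\lesssim\gamma(x)$ and $\mathbb E\|S_x\|_4^4\lesssim\theta\gamma(x)$.

*Proof.* Write $|g|_{\mathbf x}^2=\sum_j|g(x_j)|^2$. Apply Lemma 2.3 to the $\pi_{x_j}$ with $p=2$, $u=1/\log m$ and $\varsigma=1$. Apply it also to the $J_{x_j}$ with $p=2$ and $p=4$, using (16). We obtain w.o.p.

$$\|g\|_2\le2|g|_{\mathbf x}\ \ (g\in V),\qquad\Big\|\sum c_jJ_{x_j}\Big\|_2\lesssim|c|,\qquad\Big\|\sum c_jJ_{x_j}\Big\|_4\lesssim\theta^{1/4}|c|.\tag{20}$$

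Put $\Gamma=\gamma(x)+|J_x|_{\mathbf x}^2$. Then $\mathbb E\Gamma\lesssim\gamma(x)$, and Bernstein's inequality gives $\Gamma\lesssim1$ w.o.p.

We claim that the matrix $H_J=(J(x_j,x_l))$ has norm $\lesssim1$ w.o.p. Fix $I\subset\{1,\dots,n\}$ and condition on the points indexed by $I^c$. The rows of the $I\times I^c$ block are then independent and identically distributed. Their parameter $\varsigma$ is $\lesssim1$ w.o.p., by the second bound of (20) for the points in $I^c$. Their lengths are $\lesssim1$ w.o.p., by Bernstein's inequality. Apply Lemma 2.3 after replacing any longer row by zero. It shows that the block has norm $\lesssim1$ w.o.p.

By Markov's inequality, w.o.p. this is true for all but a fraction $1/m$ of the sets $I$. The remaining blocks have norm $\lesssim m$. The off-diagonal part of $H_J$ is four times the average of all these blocks, extended by zero, and the diagonal is $\lesssim1$. This proves the claim.

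By (20) there is a vector $\xi$ with $|\xi|\le2\sqrt{\gamma(x)}$ such that $\sum_j\xi_jg(x_j)=g(x)$ for all $g\in V$. Hence $\mathbf A_x-H\xi=(J(x_j,x))_j-H_J\xi$. Since $\|G\|,\|GH\|\le1$,

$$|w(x)|=|GH\xi+G(\mathbf A_x-H\xi)|\lesssim\sqrt\Gamma.$$

Write $S_x=g_0+g_1$, where $g_1=J_x-\sum_jw_j(x)J_{x_j}$ and $g_0\in V$. We have $S_x(x_j)=iw_j(x)$ and $|g_1|_{\mathbf x}\lesssim\sqrt\Gamma$. Therefore $\|g_0\|_2\le2|g_0|_{\mathbf x}\lesssim\sqrt\Gamma$. Now (16) and (20) give

$$\|S_x\|_2^2\lesssim\Gamma,\qquad\|S_x\|_4^4\lesssim\theta(\Gamma^2+\gamma(x))\lesssim\theta\Gamma.$$

Also $|g_0(x)|\le\|g_0\|_2\lesssim1$ and $|g_1(x)|\le|J(x,x)|+|w(x)|\,|J_x|_{\mathbf x}\lesssim1$. This proves (18) and the bounds in expectation.

Finally, $\sum_jc_jw_j=\sum_j(Gc)_jA_{x_j}$. Its coefficient vector $Gc$ and its vector of sample values $HGc$ both have length at most $|c|$. The same splitting proves (19). □

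**Lemma 2.5.** Put $b=\mathbb E\hat a$. Then $\|b-a\|_\infty\lesssim\sqrt\theta$, $\|a\|_\infty\lesssim1$ and

$$\sup_x\mathbb E|\hat a^{(1)}(x)-a(x)|^2\lesssim\theta.$$

*Proof.* We have $b\in\mathscr D$, and $\|b\|_\infty\lesssim1$ by (18). Consider the random functions

$$Y=\hat a-b,\qquad Y_j=\hat a^{(j)}-b,\qquad s_j=|S^{(j)}_{x_j}|.$$

By (11), $|w_j|\le s_j$ and $|Y-Y_j|\le s_j^2$. Let $\mathbb E_j$ integrate out the $j$th observation, and let $\mathbb E_{>j}$ integrate out all later ones. The martingale decomposition of $Y$ is

$$Y=\sum_jd_j,\qquad d_j=\mathbb E_{>j}(I-\mathbb E_j)(Y-Y_j).$$

At each fixed $x$, (18) gives w.o.p.

$$\mathbb E_js_j^4=\frac1m\|S_x^{(j)}\|_4^4\lesssim\frac\theta m,\qquad\mathbb E_j|d_j|^2\le\mathbb E_{>j}\mathbb E_js_j^4\lesssim\frac\theta m.\tag{21}$$

Hence $\mathbb E|Y|^2\lesssim\theta$ and $\mathbb E|Y_1|^2\lesssim\theta$, uniformly in $x$.

Apply (12) to each term of $S_x=A_x-\sum_jw_j(x)A_{x_j}$. This gives

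$$\hat a(x)=\Phi(b)(x)-\sum_jW_b(x,x_j)b(x_j)w_j(x)+\mathsf W_bS_x(x).$$

Taking expectations and using (11), we get

$$b(x)-\Phi(b)(x)=\mathbb E\int W_b(x,t)\Big[S_x(t)-S_x^{(1)}(t)+S_x^{(1)}(t)\frac{Y_1(t)}{\hat a^{(1)}(t)}\Big]d\nu(t).$$

Here $\mathbb E\|S_x-S_x^{(1)}\|_2\lesssim\mathbb Es_1(x)\lesssim m^{-1/2}\le\sqrt\theta$. The last term contributes at most

$$\Big(\int|W_b(x,t)|^2\,\mathbb E|Y_1(t)|^2d\nu(t)\Big)^{1/2}\big(\mathbb E\|S_x^{(1)}\|_2^2\big)^{1/2}.$$

By (17), it follows that $\Delta:=\|b-\Phi(b)\|_\infty\lesssim\sqrt\theta$.

In particular $\Delta\le1/2$. Put $\varrho=\varrho(a,b)$ and $M'=\|b\|_\infty$. Then (15) gives $\varrho\le\Delta+\varrho\sqrt{1-1/(2M')}$, so $\varrho\le4M'\Delta\lesssim\sqrt\theta$. Since $\|a-b\|_\infty\le\varrho(M'+\|a-b\|_\infty)$, all the assertions follow. □

Lemma 2.5 alone is not enough, because the error $e$ might be concentrated where $\hat a$ is far from $a$. We now exclude this. For a random function $g$ put $[\![g]\!]^2=\mathbb E\|g\|_{2,\rho_X}^2$, and let

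$$Q=\max\big\{[\![e]\!]^2,\ [\![e^{(1)}]\!]^2,\ [\![e^{(1,2)}]\!]^2\big\}+\mathscr B+m^{-D}.$$

Averaging $|r_j|^2$ over $y_j$ gives $|e^{(j)}(x_j)|^2+\sigma^2(x_j)$. Use the bound (18) for the first of these terms, and the bound in expectation of Lemma 2.4 for the second. Then (11) gives

$$[\![e-e^{(1)}]\!]^2+[\![e^{(1)}-e^{(1,2)}]\!]^2\lesssim Q/m.\tag{22}$$

**Lemma 2.6.** We have $[\![(\hat a^{(1)}-a)e^{(1)}]\!]^2\lesssim\theta Q$.

*Proof.* Keep the notation of the previous proof. Put $Z=\overline Y|e|^2$, $Z_j=\overline{Y_j}|e^{(j)}|^2$ and $t_j=|e-e^{(j)}|\le s_j|r_j|$. Since $\mathbb E_jd_j=0$, we have at each $x$

$$\mathbb E|Ye|^2=\sum_j\mathbb E\,d_j(Z-Z_j).$$

Because $|Y|,|Y_j|\lesssim1$ w.o.p., we have w.o.p.

$$|Z-Z_j|\lesssim s_j^2|e^{(j)}|^2+|Y_je^{(j)}|\,t_j+s_j^2|r_j|^2.$$

We multiply by $|d_j|$, sum over $j$, take expectations and integrate against $\rho_X$.

By (21), the first term contributes $\lesssim\theta Q$. By (21) and (22), the second contributes at most

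$$\sum_j[\![d_jY_je^{(j)}]\!]\,[\![t_j]\!]\lesssim\sqrt{\theta Q}\,[\![Y_1e^{(1)}]\!].$$

In the third term, $d_j$ and $s_j$ depend only on the inputs. We may therefore replace $|r_j|^2$ by $|e^{(j)}(x_j)|^2+\sigma_0^2$. By (18) and Minkowski's inequality, w.o.p.

$$\|s_j^2\|_2\lesssim\sqrt\theta,\qquad\|d_j\|_2\le\mathbb E_{>j}(I+\mathbb E_j)\|s_j^2\|_2\lesssim\sqrt\theta.$$

Thus $\int|d_j|s_j^2\,d\rho_X\lesssim\theta/m$, and the part with $|e^{(j)}(x_j)|^2$ contributes $\lesssim\theta Q$. Since $[\![d_j]\!]\le[\![s_j^2]\!]$, the part with $\sigma_0^2$ contributes at most

$$\sigma_0^2m[\![s_1^2]\!]^2=\sigma_0^2\int\mathbb E\|S^{(1)}_x\|_4^4\,d\rho_X(x)\lesssim\theta\sigma_0^2\bar\gamma\lesssim\theta Q.$$

Finally, $[\![Ye-Y_1e^{(1)}]\!]\le[\![Yt_1]\!]+[\![s_1^2e^{(1)}]\!]\lesssim\sqrt{Q/m}$. So $P=[\![Y_1e^{(1)}]\!]$ satisfies $P^2\lesssim\theta Q+\sqrt{\theta Q}\,P$, whence $P^2\lesssim\theta Q$. It remains to use $\|a-b\|_\infty\lesssim\sqrt\theta$. □

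**Proof of Theorem 1.1.** *Step 1: a centred representation.* Apply (12) with $b=a$ to $F=\sum_j(Gy)_jA_{x_j}$. By (11),

$$F-F_0=\sum_jW(\cdot,x_j)(1+\eta_j)r_j-\mathsf We,\qquad\eta_j=\frac{a(x_j)}{\hat a^{(j)}(x_j)}-1.$$

Put

$$U_j=(I-\mathbb E_j)[W(\cdot,x_j)r_j]=W(\cdot,x_j)r_j-\frac1m\mathsf We^{(j)},\qquad U=\sum_jU_j.$$

Then $F-F_0-U$ equals

$$\sum_jW(\cdot,x_j)\eta_je^{(j)}(x_j)+\sum_jW(\cdot,x_j)\eta_j(y_j-f_\rho(x_j))+\frac1m\sum_j\mathsf W(e^{(j)}-e).$$

We bound $[\![\cdot]\!]^2$ for these three sums, using $|\eta_j|\le|\hat a^{(j)}(x_j)-a(x_j)|$.

By (17) and Lemma 2.3, applied to real and imaginary parts, w.o.p. $\|\sum_jc_jW(\cdot,x_j)\|_2\lesssim|c|$ for all $c$. Lemma 2.6 then bounds the first sum by $\lesssim\theta Q$. Given the inputs, the terms of the second sum are independent and centred. So (17) and Lemma 2.5 bound it by $\lesssim\theta\sigma_0^2\bar\gamma$. The third sum is $\lesssim Q/m$ by (22). Since $\mathbb EU=0$, we obtain

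$$\|\mathbb EF-F_0\|_{2,\rho_X}^2\le[\![F-F_0-U]\!]^2\lesssim\theta Q.\tag{23}$$

Lemmas 2.2 and 2.5 give $\|e_0\|_{2,\rho_X}^2\lesssim Q$. Hence $[\![F-F_0]\!]^2\lesssim Q$ and $[\![U]\!]^2\lesssim Q$.

*Step 2: second moments.* Fix $k\in\{1,2\}$. Write $g^\#=\bar g$ if $k=1$, and $g^\#=g$ if $k=2$. Write $g\approx g'$ when $\|g-g'\|_{1,\rho_X}\lesssim\sqrt\theta\,Q$. The diagonal terms of $\mathbb E[UU^\#]$ sum to

$$m\mathbb E[U_1U_1^\#]=\mathsf T_k\big(\sigma^2+\mathbb E[e^{(1)}e^{(1)\#}]\big)-\frac1m\mathbb E\big[\mathsf We^{(1)}(\mathsf We^{(1)})^\#\big].\tag{24}$$

The last term is $\approx0$. We claim that also

$$m^2\,\mathbb E[U_1U_2^\#]\approx0.\tag{25}$$

Let double primes denote the removal of the first two observations, and put $\Pi=(I-\mathbb E_1)(I-\mathbb E_2)$. Since $\mathbb E_1$ and $\mathbb E_2$ are commuting orthogonal projections,

$$\mathbb E[U_1U_2^\#]=\mathbb E\big[\Pi(W(\cdot,x_1)r_1)\;\Pi(W(\cdot,x_2)r_2)^\#\big].$$

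By (11),

$$r_1=y_1-F''(x_1)-S''(x_1,x_2)\frac{y_2-F''(x_2)}{\hat a''(x_2)},$$

and similarly for $r_2$. The projection $\Pi$ removes every term that does not depend on both observations. In the remaining product each of $y_1,y_2$ occurs linearly, so it may be replaced by its conditional mean. Put $g=e''/\hat a''$, so that $|g|\le|e''|$, and

$$\Xi_1=W(\cdot,x_1)S''(x_1,x_2)g(x_2),\qquad\Xi_2=W(\cdot,x_2)S''(x_1,x_2)g(x_1).$$

We have shown that $\mathbb E[U_1U_2^\#]=\mathbb E[(\Pi\Xi_1)\Xi_2^\#]$.

Now $\mathbb E_1\Xi_1=m^{-1}g(x_2)\mathsf WS''_{x_2}$. By (17), (18) and symmetry,

$$[\![\Xi_j]\!]^2\lesssim m^{-2}Q,\qquad[\![\mathbb E_j\Xi_j]\!]^2\lesssim m^{-3}Q\qquad(j=1,2).$$

Expand $\Pi=I-\mathbb E_1-\mathbb E_2+\mathbb E_1\mathbb E_2$, and in the third term move $\mathbb E_2$ onto $\Xi_2$. The last three terms then have $L_1(\rho_X)$ norm $\lesssim m^{-5/2}Q$, which suffices for (25).

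To bound the first term, take a deterministic function $\chi$ with $|\chi|\le1$, and put

$$\Theta(t,u)=\int\chi(x)W(x,t)W(x,u)^\#d\nu(x).$$

By (17), every row and column of $\Theta$ has $L_2(\nu)$ norm $\lesssim1$. Using $2|g(t)g(u)|\le|g(t)|^2+|g(u)|^2$ and then (18), we get

$$\begin{aligned}m^2\Big|\int\chi\,\mathbb E[\Xi_1\Xi_2^\#]\,d\rho_X\Big|&\le\frac1m\,\mathbb E\iint|\Theta(t,u)|\,|S''(t,u)|^2\,|g(t)g(u)|\,d\nu(t)\,d\nu(u)\\&\lesssim\mathbb E\int\|S''_t\|_4^2\,|g(t)|^2d\rho_X(t)\lesssim\sqrt\theta\,Q.\end{aligned}$$

Taking the supremum over $\chi$ proves (25).

*Step 3: closing the equations.* Put $C_k=\mathbb E[(F-F_0)(F-F_0)^\#]$. By (22) and (23),

$$C_k\approx\mathbb E[UU^\#],\qquad\mathbb E[e^{(1)}e^{(1)\#}]\approx\mathbb E[ee^\#]\approx e_0e_0^\#+C_k.$$

With (24) and (25), this gives $C_k\approx\mathsf T_k(\sigma^2+e_0e_0^\#+C_k)$. Since $\|a\|_\infty\lesssim1$, Lemma 2.2(ii) yields $C_k\approx v_k$. Therefore

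$$\mathbb E|e|^2\approx|e_0|^2+v_1,\qquad\mathbb Ee^2\approx e_0^2+v_2.\tag{26}$$

The first relation, together with (22) and Lemma 2.2(ii), gives $Q\lesssim\mathscr B+m^{-D}+\sqrt\theta\,Q$. The last term can be absorbed, so $Q\lesssim\mathscr B+m^{-D}$. Since $(f_z-f_\rho)^2=\frac12(|e|^2+\operatorname{Re}e^2)$, the first assertion of (9) follows from (26).

*Step 4: concentration.* Put $\mathscr L=\|\operatorname{Re}e\|_{2,\rho_X}^2$ and $c_j=\int w_j\operatorname{Re}e\,d\nu$. By (11),

$$m|\mathscr L-\mathscr L^{(j)}|\le2|c_j||r_j|+\|w_j\|_2^2|r_j|^2.$$

By (19) and duality, w.o.p. $\|w_j\|_2\lesssim1$ and $\sum_j|c_j|^2\lesssim\|e\|_2^2\lesssim m$. The $L_4$ bound in (19) gives

$$\sum_j\mathbb E|r_j|^4\le8m+8\,\mathbb E\|F^{(1)}\|_4^4\lesssim\theta m^2.$$

The Efron–Stein inequality now yields

$$\operatorname{Var}\mathscr L\lesssim\frac1m\mathbb E\max_j|r_j|^2+\frac1{m^2}\sum_j\mathbb E|r_j|^4\lesssim\sqrt\theta.\qquad\square$$

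**Proof of Theorem 1.2.** Take $s=\max\{\sqrt\lambda,\ 2\log m/\sqrt m\}\le1$. For every $x$,

$$\sum_{|\mu_k|>s}\mu_k^2\phi_k(x)^2+\|K_x^s\|_{2,\rho_X}^2=\|K_x\|_{2,\rho_X}^2\le1.$$

Hence $p_s\le s^{-2}$, and the Cauchy–Schwarz inequality gives $|K^s(x,t)|\le1+\sqrt{p_s(x)}$. Thus $N(s)\le2/s^2\le m/\log^2m$, and (8) gives $\theta(s)\le2/(m\lambda)$. By Theorem 1.1, it remains to prove that $\theta(s)\le328\sqrt\delta$. Note that (10) with $E=X$ forces $\delta\ge1/m$.

Let $g=L_K\varphi$, normalized so that $\|g\|_{2,\rho_X}^2+s^2\|\varphi\|_{2,\rho_X}^2=1$. Then $|g|\le\sqrt m$, and $g$ is $\sqrt m$-Lipschitz for $d_K$. Put $E=\{|g|>3\sqrt{\delta m}\}$. On $E^\delta$ we have $|g|\ge2\sqrt{\delta m}$, so $\rho_X(E^\delta)\le1/(4\delta m)$. By (10), $\rho_X(E)<\delta/m$. Consequently

$$\|g\|_{4,\rho_X}^4\le9\delta m+m^2\rho_X(E)\le10\delta m,$$

which is (6) with $\theta=10\delta$.

We turn to (7), using $ms^2\ge1$. If $p_s(x)\le m\sqrt\delta$, then

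$$\|K_x^s\|_{4,\rho_X}^4\le2(1+p_s(x))s^2p_s(x)\le4\sqrt\delta\,m^2s^4p_s(x).$$

Otherwise apply (6) to $K_x-K_x^s$. This function has $L_2(\rho_X)$ norm at most one and lies in the span of the $\phi_k$ with $|\mu_k|>s$. We get

$$\|K_x^s\|_{4,\rho_X}^4\le8(1+40\delta m)\le328\sqrt\delta\,m^2s^4p_s(x).\qquad\square$$

## 3 Applications to inner product kernels and classification

We first verify (10) for a large class of high dimensional problems. Neither symmetry of the distribution nor independence of its coordinates is required.

A probability measure on $\mathbb R^d$ has Poincaré constant at most $C_0$ if $\operatorname{Var}g\le C_0\mathbb E|\nabla g|^2$ for all smooth $g$. Examples with a constant independent of $d$ include Gaussian measures with bounded covariance, their images under $1$-Lipschitz maps, and the uniform measure on the sphere of radius $\sqrt d$.

**Theorem 3.1.** Fix $C_0\ge1$ and a Lipschitz function $h:\mathbb R\to[-1,1]$. Let $K(x,t)=h(\langle x,t\rangle/\sqrt d)$. Let $\rho_X$ be a mixture, with weights at least $1/C_0$, of measures on $\mathbb R^d$ with Poincaré constant at most $C_0$. Suppose that $\int xx^\top d\rho_X$ has operator norm at most $C_0$.

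There is an absolute $c>0$ such that, if $d,m\to\infty$ with $\log m\le d^c$ and $1/(C_0m)\le\lambda\le1$, then (9) holds for each fixed $D\ge2$ with $\varepsilon\to0$. In particular,

$$\|f_z-f_\rho\|_{2,\rho_X}^2-\mathscr R\to0\quad\text{in mean square.}$$

*Proof.* Let $C_1,C_2,C_3$ denote constants that depend only on $C_0$ and $h$. The second moment bound gives $d_K(x,x')\le C_1|x-x'|/\sqrt d$. A set of mass at least $m^{-2}$ has at least that mass in some component of the mixture.

By the Gromov–Milman theorem [22], under that component each $1$-Lipschitz function deviates from its median by more than $u$ with probability at most $Ce^{-c'u/\sqrt{C_0}}$, where $C$ and $c'$ are absolute. Apply this to the distance from the set. Its Euclidean neighbourhood of radius $C_2\log m$ has mass at least $1/2$ in that component, and so $\rho_X$-mass at least $1/(2C_0)$.

Thus (10) holds with $\delta=C_3\max\{d^{-1/2}\log m,\ 1/m\}$. Apply Theorem 1.2, and note that $\mathscr B\le1+C_0$ when $\sigma_0=1$. □

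The formula becomes explicit when a group acts transitively on $X$ and preserves $K$ and $\rho_X$. By uniqueness, $\kappa$ is then constant, and (3) reads

$$\kappa=i\sqrt\lambda+\frac1m\Big(K(x,x)-\sum_k\frac{\mu_k^2}{\mu_k+\kappa}\Big).\tag{27}$$

Write $f_\rho=\sum_kc_k\phi_k$ and $\bar\sigma^2=\int\sigma^2d\rho_X$. The integrals of $|R(x,t)|^2$ and $R(x,t)^2$ in $x$ do not depend on $t$. Integrating (4) therefore gives

$$\mathscr R+\bar\sigma^2=\frac{\Psi(\kappa,\bar\kappa)+\operatorname{Re}\Psi(\kappa,\kappa)}2,\qquad\Psi(\kappa,\kappa')=\frac{\bar\sigma^2+\sum_k\frac{\kappa\kappa'c_k^2}{(\mu_k+\kappa)(\mu_k+\kappa')}}{1-\frac1m\sum_k\frac{\mu_k^2}{(\mu_k+\kappa)(\mu_k+\kappa')}}.\tag{28}$$

By (27), the denominator of $\Psi(\kappa,\bar\kappa)$ equals $\sqrt\lambda/\operatorname{Im}\kappa$. The denominator of $\Psi(\kappa,\kappa)$ has at least this modulus.

Now let $\rho_X$ be uniform on the sphere of radius $\sqrt d$, and let $K$ be as in Theorem 3.1. Let $n_k$ be the dimension of the space of spherical harmonics of degree $k$. Let $h_k$ be the coefficients of $h$ in the orthonormal Hermite basis. Fix $\ell\ge1$, assume that $h_0,\dots,h_\ell\ne0$, and put $h_+^2=\sum_{k>\ell}h_k^2$. This is positive because $h$ is not a polynomial.

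**Theorem 3.2.** In this setting let $d\to\infty$, with $m/n_\ell\to\psi\in(0,\infty)$ and $\sqrt{m\lambda}\to\tau\in(0,\infty)$. Suppose that the squared norm of the degree $\ell$ part of $f_\rho$ tends to $b_\ell$. Suppose also that $\bar\sigma^2$ plus the squared norm of the part of higher degree tends to $b_+$. Put $q=h_\ell\sqrt\psi$, and let $\zeta$ be the unique solution with $\operatorname{Im}\zeta>0$ of

$$g(\zeta):=\zeta+\frac{h_\ell^2}{\zeta+q}+\frac{h_+^2}\zeta=i\tau.$$

Then $\mathscr E_\rho(f_z)$ converges in mean square to

$$\mathscr E(\tau)=\frac{\operatorname{Im}\zeta}{2\tau}\Big(b_++b_\ell\Big|\frac\zeta{\zeta+q}\Big|^2\Big)+\operatorname{Re}\frac{b_++b_\ell\,\zeta^2/(\zeta+q)^2}{2g'(\zeta)}.\tag{29}$$

Let $P(\zeta)=\zeta^3+q\zeta^2+(h_\ell^2+h_+^2)\zeta+qh_+^2$, and let $\tau\to0$ in (29).

(i) If $P$ has a non-real root and $b_\ell+b_+>0$, then $\tau\mathscr E(\tau)$ has a finite positive limit. Such a root exists for all $\psi\le3$ and for all sufficiently large $\psi$.

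(ii) If $P$ has three distinct real roots, then $\mathscr E(\tau)$ stays bounded.

*Proof.* Let $\mu_{(k)}$ be the eigenvalue on the harmonics of degree $k$. By the Funk–Hecke formula, $\sqrt{n_k}\mu_{(k)}$ is the $k$th coefficient of $h$ in the orthonormal polynomials for the law of $\langle x,t\rangle/\sqrt d$. This law tends to the standard Gaussian law, together with all its moments. Hence $\sqrt{n_k}\mu_{(k)}\to h_k$ and $\sum_kn_k\mu_{(k)}^2\to\sum_kh_k^2$.

It follows that $\sqrt m|\mu_{(k)}|\to\infty$ for $k<\ell$ and that $\sqrt m\mu_{(\ell)}\to q$. Also $\sup_{k>\ell}\sqrt m|\mu_{(k)}|\le\sqrt{m/n_{\ell+1}}\to0$. By (27), $\sqrt m\kappa$ is bounded, and each of its limit points solves $g(\zeta)=i\tau$ with $\operatorname{Im}\zeta\ge\tau$.

Any solution in the upper half-plane satisfies

$$\frac{h_\ell^2}{|\zeta+q|^2}+\frac{h_+^2}{|\zeta|^2}=1-\frac\tau{\operatorname{Im}\zeta}<1.$$

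By the Cauchy–Schwarz inequality, the divided difference of $g$ at two such solutions cannot vanish. So the solution is unique. Passing to the limit in (28) and using Theorem 3.1 gives (29).

We have $g=P/(\zeta(\zeta+q))$, and neither $0$ nor $-q$ is a root of $P$. In case (i), the root $\zeta_0$ in the upper half-plane is simple. The inverse function theorem and uniqueness give $\zeta\to\zeta_0$ as $\tau\to0$. The second term of (29) stays bounded, and the first gives the claim. If $\psi\le3$, then $P'>0$ on the real line, so $P$ has a non-real root. If $\psi\to\infty$, then $P/q\to\zeta^2+h_+^2$ locally uniformly, with the same conclusion.

In case (ii), each limit point $\zeta_0$ of $\zeta$ is a simple real root of $P$. Along a corresponding sequence, both $\tau/\operatorname{Im}\zeta$ and $g'(\zeta)$ tend to $g'(\zeta_0)\ne0$. □

Up to a change of variable, the equation for $\zeta$ is the one found in [15,16] for the spectrum of the kernel matrix. Theorem 3.2 adds the test error. It shows that the divergence under weak regularization is not confined to a single interpolation peak: it occurs on whole intervals of the ratio $\psi$.

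We next show that the critical scale needs a hypothesis.

**Theorem 3.3.** For arbitrarily large $m$ there are a symmetric kernel $K$ with values $\pm1$ and a distribution $\rho$ with $y=f_\rho(x)\in\{-1,1\}$ such that, for $\lambda=2/(33^2m)$,

$$\mathscr R\le0.03,\qquad\mathbb E\|f_z-f_\rho\|_{2,\rho_X}^2\ge0.1.$$

*Proof.* Let $\rho_X$ be uniform on $X=\mathbb F_2^{2r}$, and put $n=4^r$ and $m=2n$. Let

$$K(x,t)=(-1)^{\sum_{l=1}^r(x_{2l-1}+t_{2l-1})(x_{2l}+t_{2l})}.$$

This kernel is translation invariant. Its $n$ eigenvalues are $\pm n^{-1/2}=\pm33\sqrt\lambda$, and they sum to $K(x,x)$. For $a=\kappa/\sqrt\lambda$, equation (27) becomes

$$a=i+\frac a{2n}\sum_{k=1}^n\frac{\pm33}{\pm33+a}.$$

The right side maps $\{|a|\le3\}$ into itself, so Lemma 2.2(i) gives $|a|\le3$. For every $f_\rho:X\to\{-1,1\}$, (28) yields $\mathscr R\le\Psi(\kappa,\bar\kappa)\le3(3/30)^2=0.03$.

Now choose the values of $f_\rho$ as independent random signs. At an unsampled point, the averaged squared error is at least one. So for some $f_\rho$ the expected error is at least $(1-1/n)^{2n}\ge(3/4)^8>0.1$. □

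For $\lambda\asymp1/m$ and $s=2\log m/\sqrt m$, every kernel has $\theta(s)\le\log^{-2}m$, including the one just constructed. Theorem 1.1 gives $\varepsilon\to0$ once $\theta(s)\le\log^{-C'}m$, for a suitable absolute $C'$. At this scale its requirement on $\theta$ is therefore optimal up to the power of the logarithm.

Finally, consider binary classification, where $y\in\{-1,1\}$ and $\sigma^2=1-f_\rho^2$. The results above compute the least squares surrogate risk of the classifier $\operatorname{sgn}f_z$ studied in [1]. Its excess misclassification error is the integral of $|f_\rho|$ over the set where $\operatorname{sgn}f_z\ne\operatorname{sgn}f_\rho$, and so is at most $\|f_z-f_\rho\|_{2,\rho_X}$. Whenever (9) holds, its expectation is thus at most $(\mathscr R+\varepsilon(\mathscr B+m^{-D}))^{1/2}$.

For comparison with [1], let $f_\rho=L_K\varphi$ with $\varphi\in L_2(\rho_X)$, and take $\sigma_0=1$. Then $\mathscr B\le\lambda\|\varphi\|_{2,\rho_X}^2+1/(m\lambda)$. With $\lambda=m^{-1/2}$, Lemma 2.2 and Theorem 1.2 give the rate $O(m^{-1/4})$ in expectation, for both regression and classification.

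## 4 Conclusion

Under the conditions of Theorem 1.1 or 1.2, the error of coefficient regularization with a bounded symmetric kernel is computed by one complex fixed point equation and two linear equations. No further assumption is needed when $\lambda\ge m^{-1+c}$. At $\lambda\asymp1/m$, a mild expansion property of the marginal is sufficient, and the formula can fail without it. The theorems do not treat $\lambda=0$ at a fixed sample size, and they bound the misclassification error without determining it.
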